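# State2Type: With r Slow Modes, r Discrete Cell Types Are Nearly Lossless at Most Time Points of a Markov Lineage

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for barcoded single-cell data produce continuous cell states, which are then clustered into types. Existing guarantees that this step is nearly lossless assume that separated types exist. We derive the types from the dynamics. Consider a Markov lineage in which each one-step operator has at most $r$ singular values above some $\sigma<1$. We prove that the $r$-means cost of the predictive embedding, *summed over all time points*, is $O(\log(2r)/(1-\sigma^2))$ times the variance of the target, however long the lineage is. Hence $r$ discrete types are nearly lossless at all but boundedly many times. The number of types is optimal, and so is the order of the bound for $\sigma\ge1/2$. The proof rests on a geometric inequality: up to a factor $O(\log 2r)$, the $r$-means cost of a distribution on Hilbert space equals the largest rank-$r$ PCA residual among its 1-Lipschitz images. If the operators have rank at most $r$, the total mutual information lost over the intermediate times is at most $\log r$, and the leading constant is sharp.

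## 1 Introduction

A cell can be described as a point in a continuous expression space, or as a member of one of a few types. Lineage barcoding (Biddy et al., 2018) gives a way to compare the two descriptions. A type label is adequate if it predicts a cell's descendants about as well as the full expression profile does.

The cell2state method of Wu et al. (2021) embeds cells by a truncated singular value decomposition of the transition operator. On reprogramming data the embedded cells form a polytope, and clustering them gives groups with coherent descendants. The accompanying theorem shows that a quantized embedding is nearly lossless. However, it assumes finitely many separated blocks on which the transition law is constant, which amounts to assuming that discrete types exist. Low rank does not imply this, since a kernel of rank two can have a continuum of distinct rows. Moreover, a truncated operator is rarely of low rank exactly.

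We show that the passage of time replaces the block assumption. If the dynamics has only $r$ slow modes, a population spread over more than $r$ predictive states must resolve part of its uncertainty about the future. That uncertainty is finite, so such spreading can occur only a limited number of times. **Appendix A** discusses earlier work.

Our contributions are as follows.

- **Discrete types from a spectral condition.** If every step has at most $r$ singular values above $\sigma<1$, the total prediction loss of $r$ types is bounded independently of the number of steps (Theorem 1). No exact low rank, separation, stationarity or reversibility is assumed.
- **A quantization inequality.** We compare $r$-means clustering with Lipschitz PCA, using exactly $r$ centers and an optimal logarithmic factor (Theorem 2). For finite reversible chains, this bounds the clustering cost of the spectral embedding by an eigenvalue ratio (Corollary 1).
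- **An information budget.** Under exact rank $r$, the total loss of mutual information is at most $\log r$ (Theorem 3). Under the spectral condition alone, a polylogarithmic bound holds for finitely many fates (Corollary 2).
- **Learning and sharpness.** With independent training pairs, regression followed by $k$-means has a matching in-sample guarantee, up to a constant factor and the regression error (Proposition 1). Three examples show that Theorems 1–3 are sharp (Proposition 2).

The types may depend on the time point and on the prediction target. A prescribed time point of a nonstationary lineage can be exceptional.

## 2 Markov Branching Process Model for a Sampled Lineage

Let $p(x,dy)$ be the expected number of daughters in $dy$ of a cell with profile $x$. Let $\pi$ be the law of the founders.

**Definition 1.** *The lineage of a cell sampled at time $n$ is the process $X_0,\dots,X_n$ with law proportional to*
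$$\pi(dx_0)\,p(x_0,dx_1)\cdots p(x_{n-1},dx_n).$$

We assume that this measure has finite positive mass. The lineage is then a Markov chain, and unequal growth makes it time-inhomogeneous in general. Our results hold for arbitrary Markov chains on standard Borel spaces.

**Definition 2.** *The transition operator of step $t$ is $T_th=\mathbb E[h(X_t)\mid X_{t-1}]$, acting between the $L^2$ spaces of the two marginals.*

**Assumption 1** ($r$ slow modes). *There are $r\ge1$ and $\sigma\in[0,1)$ such that, for each $t$, the spectral subspace $W_t$ of $T_t^*T_t$ for the interval $(\sigma^2,1]$ has dimension at most $r$.*

If the operators are compact, then for every $\sigma>0$ this holds with some finite $r$. Exact low rank is the special case $\sigma=0$.

**Assumption 2** (exact rank). *Each $T_t$ has rank at most $r$.*

Assumption 2 holds when the measures $p(x,\cdot)$ span a space of dimension at most $r$, because the lineage kernels are obtained from $p$ by reweighting rows and columns. This is the low-rank assumption of Wu et al. (2021), imposed on all bounded test functions.

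Throughout, logarithms are natural, $C$ denotes an absolute constant, and Hilbert spaces are real and separable. For a square-integrable random vector $Z$, put $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and
$$Q_r(Z)=\inf_{|S|\le r}\mathbb E\operatorname{dist}^2(Z,S).$$
An *encoder* $\Omega$ is a measurable map from profiles to $\{1,\dots,r\}$.

## 3 Mapping Cell States To Discrete Cell Types

### 3.1 Compression of the predictive embedding

Let $\xi$ be a square-integrable Hilbert-valued function of $X_n$, such as a vector of kernel features. The predictive embedding at time $t$ is
$$\Psi_t(x)=\mathbb E[\xi\mid X_t=x].$$
Up to growth normalization and truncation, this is the kind of embedding that cell2state estimates. Its clustering cost equals the prediction error added by replacing a profile with a type:
$$Q_r(\Psi_t(X_t))=\inf_\Omega\ \mathbb E\big\|\xi-\mathbb E[\xi\mid\Omega(X_t)]\big\|^2-\mathbb E\big\|\xi-\Psi_t(X_t)\big\|^2 .$$

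**Theorem 1.** *Let Assumption 1 hold. For $1\le t\le n$,*
$$Q_r(\Psi_t(X_t))\le \frac{C\log(2r)}{1-\sigma^2}\Big(\mathbb E\|\Psi_t(X_t)\|^2-\mathbb E\|\Psi_{t-1}(X_{t-1})\|^2\Big).$$
*Consequently,*
$$\sum_{t=1}^n Q_r(\Psi_t(X_t))\le \frac{C\log(2r)}{1-\sigma^2}\operatorname{Var}\xi .$$

Thus the loss exceeds $\varepsilon\operatorname{Var}\xi$ at no more than $C\log(2r)/(\varepsilon(1-\sigma^2))$ time points. At every other time, the embedded population lies close to $r$ points in mean square.

### 3.2 Quantization via Lipschitz features

Define the PCA residual and its largest value over Lipschitz features by
$$\operatorname{res}_r(Z)=\inf_{\dim V\le r}\mathbb E\operatorname{dist}^2(Z,V),\qquad \Lambda_r(Z)=\sup_G\operatorname{res}_r(G(Z)).$$
Here $V$ is a linear subspace, and $G$ ranges over 1-Lipschitz maps into Hilbert spaces.

**Theorem 2.** *For every square-integrable Hilbert-valued $Z$ and every $r\ge1$,*
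$$\Lambda_r(Z)\le Q_r(Z)\le C\log(2r)\,\Lambda_r(Z).$$

Assumption 1 forces every slowly varying feature to lie near one $r$-dimensional space. Theorem 2 converts this linear statement into a partition with at most $r$ classes. It also gives a vector-valued inequality of Cheeger type.

**Corollary 1.** *Consider a finite reversible chain at stationarity, with Laplacian eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and $\lambda_{r+1}>0$. Every Hilbert-valued function $f$ satisfies*
$$Q_r(f(X_0))\le C\log(2r)\,\frac{\mathbb E\|f(X_0)-f(X_1)\|^2}{\lambda_{r+1}}.$$
*In particular, the embedding $f$ by the first $r$ orthonormal eigenfunctions has relative cost $Q_r(f(X_0))/r\le C\log(2r)\,\lambda_r/\lambda_{r+1}$.*

### 3.3 Information-theoretical analysis

For a function $Y$ of $X_n$, define
$$\Delta_t(Y)=\inf_\Omega I(X_t;Y\mid\Omega(X_t)).$$
When $I(X_t;Y)$ is finite, this equals $I(X_t;Y)-\sup_\Omega I(\Omega(X_t);Y)$.

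**Theorem 3.** *Let Assumption 2 hold. For each $1\le t\le n-1$ there is an encoder $\Omega_t$ with*
$$I(X_{t-1};X_n)\le I(\Omega_t(X_t);X_n)\le I(X_t;X_n).$$
*Consequently,*
$$\sum_{t=1}^{n-1}\Delta_t(X_n)\le\log r .$$
*If the chain is also stationary, then $\Delta_0(X_n)\le(\log r)/n$ for every $n\ge1$.*

In words, one of $r$ type labels today is at least as informative about the future as the entire profile was one step ago.

**Corollary 2.** *Let Assumption 1 hold, and let $Y$ be a function of $X_n$ taking $m\ge2$ values. Then*
$$\sum_{t=1}^n\Delta_t(Y)\le \frac{C\log(2r)\,\log m\,\log(mn)}{1-\sigma^2}.$$

### 3.4 Learning the types from transition pairs

Fix $t$ and a square-integrable feature map $\phi$ into $\mathbb R^d$. Suppose that $\xi$ is finite-dimensional, that $\|\xi\|\le1$, and that we observe $N$ independent copies $(X^{(i)},\xi^{(i)})$ of $(X_t,\xi)$.

Regress $\xi$ on $\phi(X_t)$ by least squares. Then cluster the fitted values with an $\alpha$-approximate $r$-means algorithm, and let $\hat c^{(i)}$ be the center assigned to cell $i$. A constant $\alpha$ is achievable in polynomial time (Ahmadian et al., 2017).

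**Proposition 1.** *Let $a=\inf_\Theta\mathbb E\|\Psi_t(X_t)-\Theta\phi(X_t)\|^2$. Then*
$$\mathbb E\,\frac1N\sum_{i=1}^N\|\Psi_t(X^{(i)})-\hat c^{(i)}\|^2\le4\alpha\,Q_r(\Psi_t(X_t))+(4\alpha+2)\Big(a+\frac dN\Big).$$

Under Assumption 1, Theorem 1 controls the first term at most times. No condition number or distance between types enters the bound.

## 4 Synthetic Dynamics That Attain the Bounds

**Proposition 2.**

*(a) For $r\ge2$ and $\sigma\in[1/2,1)$, there is a stationary reversible chain satisfying Assumption 1 with the following property. For all large $n$, some target with $\operatorname{Var}\xi=1$ has*
$$\sum_{t=1}^nQ_r(\Psi_t(X_t))\ge\frac{\log r}{100(1-\sigma)}.$$

*(b) For $r\ge2$, there are a chain satisfying Assumption 2 and a target with $\|\xi\|=1$ such that $Q_{r-1}(\Psi_t(X_t))=1/r$ at every time.*

*(c) For $r\ge3$ and $n\ge2$, there is a chain satisfying Assumption 2 such that, for every $1\le t\le n-1$,*
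$$\Delta_t(X_n)\ge\frac{\log(r-1)-\log\lceil\log r\rceil-1}{n-1}.$$

Part (a) shows that the logarithm in Theorem 1, and hence in Theorem 2, is necessary. Part (b) shows that with $r-1$ types the total loss can grow linearly in $n$. Part (c) shows that the coefficient of $\log r$ in Theorem 3 cannot be lowered, even for the best single time point.

## 5 Summary

For a Markov lineage with at most $r$ slow modes per step, $r$ discrete types incur a total squared prediction loss that does not grow with time. Under exact rank $r$, their total information loss is at most $\log r$. Discrete types at most time points are therefore a consequence of the spectral structure and need not be assumed. These are theoretical results, and we report no experiments.

## A Background and Related Works

**State compression.** Sun et al. (2019) and Wu et al. (2021) bound the estimation error of spectral state embeddings. In molecular dynamics, Deuflhard and Weber (2005) explain simplex-shaped embeddings by perturbing a decoupled chain. Sarich et al. (2010) bound the error of a Markov state model through the error of projecting the slow eigenfunctions onto its partition. Corollary 1 shows that, for finite reversible chains, an eigenvalue ratio controls this projection error for some partition with $r$ cells.

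For a single prediction problem, quantization is expensive. With an $m$-valued target, the worst-case information loss of $k$ classes has order $k^{-2/(m-1)}$ (Kartowsky and Tal, 2017). Our number of classes does not grow as the desired loss shrinks.

**Spectral partitioning.** The closest precursor of Corollary 1 is the step-function lemma of Kwok et al. (2013). It approximates a *scalar* function by $O(r)$ values, with squared error bounded by a constant times its Dirichlet energy divided by $\lambda_r$. Lee et al. (2014) extract disjointly supported functions from spectral embeddings. Peng et al. (2017) bound the clustering cost of such embeddings given a partition of small conductance. The vector-valued bounds known to us that use only eigenvalues and retain exactly $r$ classes lose a power of $r$.

**Borrowed techniques.** The proof of Theorem 2 uses four established ideas:

- local radii and greedy selection (Mettu and Plaxton, 2003);
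- Gaussian feature maps (Schoenberg, 1938);
- gluing features at location-dependent scales, in the spirit of Krauthgamer et al. (2005);
- Lagrangian relaxation and two-solution rounding (Jain and Vazirani, 2001).

The new step is Lemma 2, which charges centers and connection cost to a single spectrum without losing a constant factor on the number of centers.

Lemma 3 is the classical bound on the number of outcomes of an extremal measurement; see Davies (1978) and Frenkel (2022, Proposition 1.1). Our contribution there is to apply it to the backward step of a lineage and sum over time.

## B Proof of Theorems

### B.1 Preliminaries

Let $Z$ have law $\mu$, and let $G$ have coordinates $g_j\in L^2(\mu)$ in an orthonormal basis. The operator $A_G=\sum_jg_j\otimes g_j$ on $L^2(\mu)$ has kernel $\langle G(x),G(y)\rangle$. It has the same nonzero eigenvalues as the second-moment operator of $G(Z)$. Hence
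$$\operatorname{res}_r(G(Z))=\tau_r(A_G),$$
where $\tau_r$ denotes the sum of all eigenvalues after the largest $r$.

We use the following properties:

- $\tau_r$ is monotone in the positive semidefinite order.
- $\tau_r(A)\ge\operatorname{tr}A-r\|A\|$.
- $A_{G\oplus G'}=A_G+A_{G'}$.
- $\tau_r(A_G)\le\operatorname{Lip}(G)^2\Lambda_r(Z)$.

### B.2 Lemmas

We first show that Assumption 1 makes Lipschitz features nearly of low rank.

**Lemma 1.** *Let Assumption 1 hold, and let $Z=f(X_t)$ be square-integrable and Hilbert-valued. Then*
$$\Lambda_r(Z)\le\frac{\mathbb E\|Z-\mathbb E[Z\mid X_{t-1}]\|^2}{1-\sigma^2}.$$

*Proof.* For a scalar $h\in L^2$, the spectral theorem gives
$$\mathbb E\operatorname{Var}(h(X_t)\mid X_{t-1})=\langle h,(I-T_t^*T_t)h\rangle\ge(1-\sigma^2)\operatorname{dist}^2(h,W_t).$$
Let $G$ be 1-Lipschitz. Projecting every coordinate of $G\circ f$ onto $W_t$ produces a map with values in a subspace of dimension at most $r$. Summing over coordinates therefore gives
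$$(1-\sigma^2)\operatorname{res}_r(G(Z))\le\mathbb E\|G(Z)-\mathbb E[G(Z)\mid X_{t-1}]\|^2 .$$
The right side can only increase if $\mathbb E[G(Z)\mid X_{t-1}]$ is replaced by $G(\mathbb E[Z\mid X_{t-1}])$. The Lipschitz bound then finishes the proof. □

The next lemma is the core of the argument.

**Lemma 2.** *Let $Z$ take finitely many values. Put $\Lambda=\Lambda_r(Z)$, $L=16\log(144r)$ and $\kappa=1/27648$. For every $z>0$ there is a finite nonempty set $S$ with*
$$z(|S|-r)+\kappa\,\mathbb E\operatorname{dist}^2(Z,S)\le217L\Lambda .$$

*Proof.* Let $\mu$ be the law of $Z$.

**Step 1: local radii.** For each point $y$ of the Hilbert space, let $R(y)>0$ be the unique number such that
$$b_y(x)=(R(y)-\|x-y\|)_+\qquad\text{satisfies}\qquad\int b_y^2\,d\mu=z .$$
The triangle inequality shows that $R$ is 1-Lipschitz. In particular, $b_y(x)\le R(x)$. Since $b_y\ge R(y)/2$ within distance $R(y)/2$ of $y$,
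$$\mu\{x:\|x-y\|\le R(y)/2\}\le4z/R(y)^2.\tag{1}$$
Put $M=\int R^2d\mu$.

Scan the support of $\mu$ in order of nondecreasing $R$. Select a point $y$ if its distance from every previously selected point exceeds $4R(y)$. Call the selected points $y_1,\dots,y_k$. Write $R_i=R(y_i)$ and $b_i=b_{y_i}$, and let $B_i$ be the open ball with center $y_i$ and radius $R_i$. Then:

- **(i)** Each support point $x$ has an index $j$ with $\|x-y_j\|\le4R(x)$ and $R_j\le R(x)$.
- **(ii)** For $i\ne j$, $\|y_i-y_j\|>4\max(R_i,R_j)$. In particular, the balls are disjoint.
- **(iii)** Each support point $x\in B_i$ has $R(x)\ge R_i/2$.

Properties (i) and (ii) follow from the selection rule. If (iii) failed, (i) would give $j\ne i$ with $\|y_i-y_j\|<3R_i$, contradicting (ii).

The $b_i$ have disjoint supports and are bounded by $R$, so $kz\le M$. The map $G_1=(b_1,\dots,b_k)$ has $\operatorname{Lip}(G_1)^2\le2$. Moreover $A_{G_1}=z\Pi$, where $\Pi$ is the orthogonal projection of $L^2(\mu)$ onto the span of the $b_i$.

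**Step 2: Gaussian features at the local scale.** The Gaussian kernel is positive definite on Hilbert space. For each $j\in\mathbb Z$, choose unit vectors $\varphi_j(x)$ with
$$\langle\varphi_j(x),\varphi_j(y)\rangle=\exp(-L\|x-y\|^2/4^j).$$
Define
$$a_j(x)=\big(\min\{R(x)-2^{j-1},\,2^{j+1}-R(x)\}\big)_+,\qquad G_2(x)=\bigoplus_ja_j(x)\varphi_j(x).$$
Each $a_j$ is 1-Lipschitz and at most $2^j$. At most two of the $a_j$ are nonzero at any point. If $R(x)=s2^j$ with $1\le s\le2$, these two amplitudes are $2^j\min(s-\frac12,2-s)$ and $2^j(s-1)$. Therefore
$$R(x)/3\le\|G_2(x)\|\le R(x).\tag{2}$$

Writing $\delta=\|x-y\|$, we have
$$\begin{aligned}\|a_j(x)\varphi_j(x)-a_j(y)\varphi_j(y)\|^2&=(a_j(x)-a_j(y))^2+a_j(x)a_j(y)\|\varphi_j(x)-\varphi_j(y)\|^2\\&\le(1+2L)\delta^2 .\end{aligned}$$
At most four indices contribute, so $\operatorname{Lip}(G_2)^2\le12L$.

Let $K(x,y)=\langle G_2(x),G_2(y)\rangle$. Since $a_j(x)>0$ implies $2^j<2R(x)$,
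$$0\le K(x,y)\le\|G_2(x)\|\,\|G_2(y)\|\exp\!\Big(-\frac{L\delta^2}{4R(x)^2}\Big).\tag{3}$$
Also, $K(x,y)=0$ unless $R(x)<4R(y)$.

We bound $\int K(x,y)\,d\mu(y)$ in two parts.

- If $\delta\le R(x)/2$, then $K\le\frac32R(x)^2$. By (1), this region contributes at most $6z$.
- If $\delta>R(x)/2$, then $K\le4R(y)^2e^{-L/16}$. This region contributes at most $M/(36r)$.

The Schur test and (2) now give, for $A_2=A_{G_2}$,
$$\|A_2\|\le6z+\frac M{36r},\qquad\operatorname{tr}A_2\ge\frac M9.\tag{4}$$

**Step 3: the case $M>216rz$.** By (4), $r\|A_2\|\le M/18$. Hence
$$M/18\le\tau_r(A_2)\le12L\Lambda .$$
Take $S=\{y_1,\dots,y_k\}$. By (i), its cost is at most $16M$. Since $kz\le M$,
$$z(k-r)+\kappa\,\mathbb E\operatorname{dist}^2(Z,S)\le(1+16\kappa)M\le217L\Lambda .$$

**Step 4: the case $M\le216rz$.** Put $D=A_2/12$, so that $\|D\|\le z$ by (4). The map
$$G=\sqrt2\,G_1\oplus G_2/\sqrt{12}$$
has $\operatorname{Lip}(G)^2\le4+L\le2L$ and $A_G=2z\Pi+D$.

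Let $\Pi^\perp=I-\Pi$. For every $h$,
$$\|D^{1/2}\Pi^\perp h\|^2\le2\|D^{1/2}h\|^2+2z\|\Pi h\|^2 .$$
It follows that
$$A_G\succeq z\Pi+\tfrac12\Pi^\perp D\Pi^\perp .$$
The operator on the right is block diagonal and has norm at most $z$. Therefore
$$2L\Lambda\ge\tau_r(A_G)\ge z(k-r)+\tfrac1{24}\operatorname{tr}(\Pi^\perp A_2\Pi^\perp).\tag{5}$$
Put $w_i=z^{-1}\int b_iG_2\,d\mu$ and
$$e(x)=\Big\|G_2(x)-\sum_ib_i(x)w_i\Big\|.$$
The trace in (5) equals $\int e^2d\mu$.

It remains to move the centers so that $e$ controls the distance to them. Choose a line through the origin containing $w_i$. Let $\theta_i(x)\in[0,\pi/2]$ be the angle between that line and the line spanned by $G_2(x)$. Let $y_i'$ minimize $\theta_i$ among the support points in $B_i$, and put $S=\{y_1',\dots,y_k'\}$.

First let $x$ be a support point in $B_i$. By (2),
$$e(x)\ge\tfrac13R(x)\sin\theta_i(x).$$
Let $\omega$ be the angle between the lines spanned by $G_2(x)$ and $G_2(y_i')$. The choice of $y_i'$ gives $\omega\le2\theta_i(x)$, so $\sin\omega\le2\sin\theta_i(x)$.

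By (iii), $\delta:=\|x-y_i'\|\le2R_i\le4R(x)$. Thus $s:=\delta^2/(16R(x)^2)$ lies in $[0,1]$, and (3) yields
$$\sin^2\omega\ge1-e^{-8Ls}\ge1-e^{-s}\ge s/2 .$$
Combining these estimates gives $\delta^2\le1152\,e(x)^2$.

Next let $x$ be a support point outside all the balls. Then $e(x)=\|G_2(x)\|\ge R(x)/3$. By (i), $\operatorname{dist}(x,S)\le5R(x)$. Hence $\operatorname{dist}^2(x,S)\le225\,e(x)^2$.

We conclude that $\mathbb E\operatorname{dist}^2(Z,S)\le1152\int e^2d\mu$. Substitution in (5) proves the lemma. □

Finally, exact rank permits a reduction to $r$ outcomes with no loss.

**Lemma 3.** *Let $(U,X)$ be a pair whose conditional expectation operator has rank at most $r$. Then $I(X;U)\le\log r$. Moreover, for every measurable $c\ge0$ with $\mathbb Ec(X,U)<\infty$, there are $u_1,\dots,u_r$ such that*
$$\mathbb E\min_jc(X,u_j)\le\mathbb E\,c(X,U).$$

*Proof.* The singular value decomposition gives a square-integrable density
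$$q(x,u)=\langle\alpha(x),\beta(u)\rangle,\qquad\alpha(x),\beta(u)\in\mathbb R^r,$$
with respect to the product of the marginals. Discard a null set of $u$, so that each $q(\cdot,u)$ is a probability density with respect to the law $\nu$ of $X$.

Let $F(U)$ be integrable. The mean of an integrable finite-dimensional random vector lies in the convex hull of its values. Thus there are finitely many points $u_j$ and weights $w_j\ge0$ with
$$\sum_jw_j\beta(u_j)=\mathbb E\beta(U),\qquad\sum_jw_jF(u_j)=\mathbb EF(U).$$
Any nonnegative weights satisfying the first equation also satisfy $\sum_jw_jq(x,u_j)=1$ for $\nu$-almost every $x$. Integrating gives $\sum_jw_j=1$.

Minimize $\sum_jw_jF(u_j)$ subject to the first equation and $w\ge0$. This bounded linear program has $r$ equality constraints, so some optimum has at most $r$ nonzero weights. For these weights,
$$\mathbb P(J=j\mid X=x)=w_jq(x,u_j)$$
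defines a channel with at most $r$ outputs, and $\mathbb EF(u_J)\le\mathbb EF(U)$.

Taking $F(u)=\int c(x,u)q(x,u)\,\nu(dx)$ gives $\mathbb Ec(X,u_J)\le\mathbb Ec(X,U)$, which proves the second claim.

For the first claim, take $F(u)=-\int q(x,u)\log q(x,u)\,\nu(dx)$. This is integrable because $q\in L^2$. It gives $I(X;U)\le I(X;J)\le\log r$. □

### B.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For any set $S$ with $|S|\le r$ and any 1-Lipschitz $G$, take $V=\operatorname{span}G(S)$. This proves $\Lambda_r\le Q_r$.

Both $\sqrt{Q_r}$ and $\sqrt{\Lambda_r}$ change by at most $\|Z-Z'\|_{L^2}$ when $Z$ is replaced by $Z'$. For the upper bound we may therefore assume that $Z$ takes finitely many values. Write $Q_j=Q_j(Z)$, fix any $E>217L\Lambda_r(Z)$, and set
$$z=\max_{j>r}\frac{2E-\kappa Q_j}{j-r}.$$
Since $Q_j=0$ for large $j$, this maximum is positive and is attained at some $j_2>r$. Thus
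$$z(j-r)+\kappa Q_j\ge2E\quad\text{for all }j>r,$$
with equality at $j_2$.

The set supplied by Lemma 2 must consequently have size $j_1\le r$, and $z(j_1-r)+\kappa Q_{j_1}\le E$. Choose $a,b\ge0$ with $a+b=1$ and $aj_1+bj_2=r$. Then
$$aQ_{j_1}+bQ_{j_2}\le2E/\kappa.\tag{6}$$

We claim that $Q_r\le8(aQ_{j_1}+bQ_{j_2})$. If $a\ge1/2$, this follows from $Q_r\le Q_{j_1}$.

Otherwise $b>1/2$. Let $S_1,S_2$ be optimal center sets of sizes $j_1,j_2$, padded if necessary. Retain $j_1$ points of $S_2$, including a nearest point to each member of $S_1$. Retain a further $r-j_1$ points, chosen uniformly from the rest of $S_2$. Every point of $S_2$ is retained with probability at least $b$.

Consider a point at distances $d_1,d_2$ from $S_1,S_2$. Its nearest point in $S_2$ is lost with probability at most $a$. In every case, some retained point lies within $2d_1+d_2$ of it. Its expected squared distance to the retained set is therefore at most
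$$d_2^2+a(2d_1+d_2)^2\le8ad_1^2+2d_2^2\le8(ad_1^2+bd_2^2).$$
This proves the claim. By (6), $Q_r\le16E/\kappa$. Now let $E$ decrease to $217L\Lambda_r(Z)$. □

*Proof of Corollary 1.* Let $W$ be the span of the first $r$ eigenfunctions. Every scalar $h$ satisfies
$$\lambda_{r+1}\operatorname{dist}^2(h,W)\le\tfrac12\mathbb E(h(X_0)-h(X_1))^2 .$$
Sum over the coordinates of $G\circ f$, as in Lemma 1, and apply Theorem 2. For the spectral embedding,
$$\tfrac12\mathbb E\|f(X_0)-f(X_1)\|^2=\sum_{i\le r}\lambda_i\le r\lambda_r .\qquad\square$$

### B.4 Proof of Theorem 1

*Proof.* By the Markov property,
$$\mathbb E[\Psi_t(X_t)\mid X_{t-1}]=\Psi_{t-1}(X_{t-1}).$$
The numerator in Lemma 1, for $f=\Psi_t$, is therefore
$$\mathbb E\|\Psi_t(X_t)\|^2-\mathbb E\|\Psi_{t-1}(X_{t-1})\|^2 .$$
Lemma 1 and Theorem 2 give the first assertion. These differences sum to $\mathbb E\|\xi\|^2-\mathbb E\|\Psi_0(X_0)\|^2$, which is at most $\operatorname{Var}\xi$. □

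### B.5 Proof of Theorem 3 and Corollary 2

Let $P_t(x)$ be the conditional law of $Y$ given $X_t=x$. For any encoder $\Omega$ and probability laws $\nu_1,\dots,\nu_r$,
$$I(X_t;Y\mid\Omega(X_t))\le\mathbb E\,\mathrm{KL}\big(P_t(X_t)\,\|\,\nu_{\Omega(X_t)}\big).\tag{7}$$
When $I(X_t;Y)$ is finite, the Markov property also gives
$$\mathbb E\,\mathrm{KL}\big(P_t(X_t)\,\|\,P_{t-1}(X_{t-1})\big)=I(X_t;Y)-I(X_{t-1};Y).\tag{8}$$

*Proof of Theorem 3.* Take $Y=X_n$. For $t\le n-1$, data processing and Lemma 3 give
$$I(X_t;Y)\le I(X_{n-1};X_n)\le\log r .$$
Apply Lemma 3 to $(U,X)=(X_{t-1},X_t)$ with
$$c(x,u)=\mathrm{KL}(P_t(x)\,\|\,P_{t-1}(u)).$$
Let $\Omega_t(x)$ be the first index minimizing $c(x,u_j)$. By (7) and (8),
$$I(X_t;Y)-I(\Omega_t(X_t);Y)\le I(X_t;Y)-I(X_{t-1};Y).$$
This is the lower bound in the theorem, and the upper bound is data processing. Summing over $t$ bounds the total loss by $I(X_{n-1};X_n)\le\log r$.

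For a stationary chain, apply this bound to a lineage of $n+1$ steps. It gives $\sum_{j=1}^n\Delta_0(X_j)\le\log r$. For each fixed encoder, $I(X_0;X_j\mid\Omega(X_0))$ is nonincreasing in $j$. Hence $n\Delta_0(X_n)\le\log r$. □

*Proof of Corollary 2.* For probability vectors, write $h^2(u,v)=\|\sqrt u-\sqrt v\|^2$. We use
$$h^2(u,v)\le\mathrm{KL}(u\|v)\le\Big(2+\log\max_y\frac{u_y}{v_y}\Big)h^2(u,v),$$
where the second inequality is from Birgé and Massart (1998, Lemma 5).

Put $Z_t=\sqrt{P_t(X_t)}\in\mathbb R^m$. By (8),
$$\mathbb E\|Z_t-\mathbb E[Z_t\mid X_{t-1}]\|^2\le\mathbb E\|Z_t-Z_{t-1}\|^2\le I(X_t;Y)-I(X_{t-1};Y).$$
Lemma 1 and Theorem 2 give
$$\sum_{t=1}^nQ_r(Z_t)\le\frac{C\log(2r)\log m}{1-\sigma^2}.$$

Take an optimal, or arbitrarily nearly optimal, partition for $Z_t$. Replacing each class mean by an independent random member of its class doubles the expected cost. Some choice of members therefore gives probability vectors $\nu_j$ with total squared Hellinger cost at most $2Q_r(Z_t)$, up to an arbitrarily small error.

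Mix each $\nu_j$ with the uniform law, giving the uniform law weight $1/n$. By convexity, the squared Hellinger cost increases by at most $2/n$. All likelihood ratios are now at most $mn$, so (7) gives
$$\Delta_t(Y)\le(2+\log(mn))\big(2Q_r(Z_t)+2/n\big).$$
Summing over $t$ proves the corollary. □

### B.6 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Condition on the $X^{(i)}$. The fitted values are obtained by applying an orthogonal projection of rank at most $d$ to independent responses, each with variance at most one.

Let $\varepsilon^2$ be their mean squared distance from the vectors $\Psi_t(X^{(i)})$. The bias–variance decomposition gives $\mathbb E\varepsilon^2\le a+d/N$.

Fix a set $S$ of at most $r$ centers, and let $q_S$ be its empirical cost on the vectors $\Psi_t(X^{(i)})$. Its cost on the fitted values is at most $2q_S+2\varepsilon^2$. The algorithm's cost on the true vectors is therefore at most
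$$2\varepsilon^2+2\alpha(2q_S+2\varepsilon^2).$$
Take expectations and then the infimum over $S$. □

*Proof of Proposition 2.*

(a) Let $d=\lceil2\log_2r\rceil$ and $\rho=\sigma^{12/d}$. Start uniformly on $\{\pm1\}^d$. At each step, independently for each coordinate, keep its value with probability $\rho$ and otherwise resample it uniformly.

The singular values are $\rho^j$, with multiplicities $\binom dj$. Those above $\sigma$ have $j<d/12$. Their number is one if $d\le12$. For $d>12$ it is at most
$$2^{0.42d}\le2^{(d-1)/2}<r.$$
Thus Assumption 1 holds.

Take $\xi=X_n/\sqrt d$, so that $\Psi_t(X_t)=\rho^{n-t}X_t/\sqrt d$. For any encoder, the conditional entropies of the coordinates of $X_t$ sum to at least $d-\log_2r\ge d/2$ bits.

The entropy in bits of a $\pm1$ variable is at most its standard deviation. By Jensen's inequality, the average conditional variance of a coordinate is at least $1/4$. Hence $Q_r(\Psi_t(X_t))\ge\rho^{2(n-t)}/4$. As $n\to\infty$, these lower bounds sum to
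$$\frac1{4(1-\rho^2)}\ge\frac d{96\log(1/\sigma)}\ge\frac d{192(1-\sigma)}>\frac{\log r}{100(1-\sigma)}.$$

(b) Let the chain be constant in time and uniform on $r$ states. Let $\xi$ be the standard basis vector indexed by the state. A class containing $s$ states contributes $(s-1)/r$ to the cost, so the optimum with $r-1$ classes is $1/r$.

(c) Put $\ell=\lceil\log r\rceil$. Independently choose:

- a time $\tau$, uniform on $\{1,\dots,n-1\}$;
- fates $\eta_1,\dots,\eta_\ell$, each uniform on $\{1,\dots,r-1\}$;
- an index $J$, uniform on $\{1,\dots,\ell\}$.

The cell is in a single undecided state before time $\tau$. At time $\tau$ it is in the primed state $(\eta_1,\dots,\eta_\ell)$. Afterwards it is in the committed state $\eta_J$.

This is a Markov chain. Each primed row of its transition matrix is an average of committed rows, so every step has rank at most $1+(r-1)=r$.

Conditional on $\tau=t$, the profile $X_t$ carries at least $\log(r-1)-\log\ell$ information about $X_n$. Under the same conditioning, independence of the $\eta_j$ shows that every encoder satisfies
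$$I(\Omega;\eta_J)\le\frac1\ell\sum_{j=1}^\ell I(\Omega;\eta_j)\le\frac{\log r}\ell\le1 .$$
The event $\{\tau=t\}$ is determined by $X_t$, so conditioning on its indicator can only decrease $I(X_t;X_n\mid\Omega)$. This event has probability $1/(n-1)$. Therefore
$$\Delta_t(X_n)\ge\frac{\log(r-1)-\log\ell-1}{n-1}.\qquad\square$$
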